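# Statistical and computational thresholds for tensor decomposition with trend filtering penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rank-one penalized tensor decomposition of Madrid-Padilla and Scott, in which each factor of a noisy array obeys a fused lasso or trend filtering constraint. Their convergence theorem requires starting values near the truth and a signal $d$ at least of the order of the roughness $R$ of the factors. We give a polynomial-time algorithm that needs no starting values and estimates every factor at its own minimax rate, without logarithmic losses, for arrays and penalties of any order. For a three-way array with penalties of order $k$, it requires only $d\gtrsim R^{3/(4k+3)}$. For unequal modes, the threshold involves a product of one explicit quantity per mode. A low-degree bound and a planted clique reduction indicate that the threshold is essentially optimal in polynomial time. With unlimited computation the threshold drops to $R^{1/(2k+2)}$, and the original algorithm reaches this level from a warm start.

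## 1 Introduction

### 1.1 Smooth factors in noisy arrays

When a mode of a data array indexes time or position, its latent factor is often smooth apart from a few abrupt changes. Madrid-Padilla and Scott (2017), henceforth MPS, proposed to exploit this by constraining the discrete derivatives of the factors in a Parafac decomposition.

They prove two theorems. Their Theorem 1 gives a formula for one block-coordinate update. Their Theorem 3 bounds the error after one sweep of these updates, assuming that the initial vectors are already close to the truth. We strengthen both, with the main effort going to the statistical guarantee. The questions are how accurately each factor can be estimated, how strong the signal must be, and how much more signal is needed when no initial vectors are supplied.

The table gives the answers for a three-way array whose modes share a length $n$, a penalty order $k$ and a roughness $R\ge1$, defined in Section 2. The noise has unit variance, the confidence level is fixed, and $n$ is large.

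| Result | Orders | Start | Signal | Squared error |
|---|---|---|---|---|
| MPS, Theorem 3 | $k\le1$ | warm | $d\gtrsim R$ | $R/d$ |
| Theorem 3 below | all $k$ | none | $d\gtrsim R^{3/(4k+3)}$ | $(R/d^{2k+2})^{2/(2k+3)}$ |
| Theorem 4 below | all $k$ | warm | $d\gtrsim R^{1/(2k+2)}$ | $(R/d^{2k+2})^{2/(2k+3)}$ |

Theorem 5 shows that the new error rate and the last signal condition are optimal up to constants. It also shows that the exponent $3/(4k+3)$ is optimal in polynomial time under the hypergraphic planted clique conjecture.

### 1.2 Relation to previous work

MPS build on the penalized matrix decomposition of Witten et al. (2009). Among later tensor methods, Sun and Li (2019) combine truncation with a fusion step and bound the error through a sparse spectral norm of the noise. Han, Shi and Zhang (2024) analyze power iteration with one mode in a reproducing kernel Hilbert space, starting from unfoldings of the array. Imaizumi and Hayashi (2017) and Huang et al. (2026) use convex programs with basis expansions, kernel weights or quadratic penalties. For matrices, Cai, Li and Ma (2021) relate the minimax risk of a constrained singular subspace to metric entropy. To our knowledge, none of these works determines the signal needed to recover trend filtering factors efficiently.

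Such thresholds are known for other structures. For unstructured three-way arrays the threshold is $d\asymp n^{3/4}$ (Montanari and Richard, 2014; Zhang and Xia, 2018), which diverges as the grid is refined. The work closest to ours is by Luo and Zhang (2022) and Choo and d'Orsi (2021). They find the threshold, up to logarithms, for exactly sparse factors with nonzero entries of comparable size. Our factors need be neither sparse nor flat, the modes may be very unequal, and our upper bound has no logarithms. For sparse PCA, a comparable logarithm was removed by Deshpande and Montanari (2016), using a different method.

We borrow several ideas.

- The exponent of the error rate is the classical one for bounded variation (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998; Tibshirani, 2014).
- Our basis is a discrete form of that of Alpert (1993). PCA in a wavelet basis appears in Johnstone and Lu (2009).
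- Seed enumeration and Gaussian data splitting are used by Choo and d'Orsi (2021), and truncated power steps by Sun et al. (2017).
- The balance between dense and sparse alternatives that produces $4k+3$ also occurs in nonparametric testing (Lepski and Spokoiny, 1999).
- The reduction uses the Gaussianization step of Ma and Wu (2015).

The main new ingredients are a coarse-or-fine dichotomy for each factor and a pairwise amplification scheme that handles any mixture of the two types.

### 1.3 Basic definitions

For a $p$-way array $Y$ and vectors $z=(z_1,\dots,z_p)$, write $Y[z]=\langle Y,z_1\circ\cdots\circ z_p\rangle$. The vector $Y[z_{-j}]$ is obtained by contracting every mode except the $j$th. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Since factors are determined only up to sign, we use $\operatorname{dist}(z,u)=\min_\pm\|z\pm u\|$. Soft thresholding is $S(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$.

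The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $p$ and the penalty orders. They may change between occurrences. Running times refer to real arithmetic with Gaussian sampling. Singular value decompositions and the convex block update count as polynomial-time operations.

### 1.4 Outline

Section 2 sets up the model and Section 3 describes the algorithms. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Penalized tensor decompositions

Fix $p\ge2$. We observe

$$Y=d\,u_1\circ\cdots\circ u_p+E\in\mathbb R^{n_1\times\cdots\times n_p},\tag{1}$$

where $d\ge1$ and $E$ has independent $N(0,1)$ entries. Let $D_j$ be the matrix of differences of order $k_j+1$, with $k_j\ge0$ and $n_j\ge k_j+2$. Each $u_j$ is a unit vector in

$$K_j=\{z:\|z\|\le1,\ \|D_jz\|_1\le c_j\}.$$

The case $k_j=0$ is the fused lasso, and $c_j=\infty$ leaves a mode unpenalized. The constrained decomposition of MPS maximizes $Y[z]$ over $K_1\times\cdots\times K_p$.

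Put $\beta_j=k_j+\frac12$ and define the *roughness* $R_j=\max\{1,c_jn_j^{\beta_j}\}$. This scaling keeps the roughness bounded when a fixed function of unit $L_2$ norm, whose $k_j$th derivative has bounded variation, is sampled on finer and finer grids. Three quantities govern mode $j$:

$$N_j=\min\{n_j,(R_jd)^{2/(2k_j+3)}\},\qquad m_j=\min\{n_j,R_j^{1/(k_j+1)}\},\qquad h_j=\min\{\sqrt{n_j},R_j^{2/(4k_j+3)}\}.$$

All three are at least one. Set

$$N=\max_jN_j,\qquad m=\max_jm_j,\qquad H=\prod_jh_j,\qquad h_{\min}=\min_jh_j.$$

The error rate for mode $j$ will be $N_j/d^2$, the statistical threshold for $d^2$ will be $m$, and the computational threshold will be $H+m$. Directly from the definitions,

$$\frac{N_j}{d^2}\ge\min\Big\{1,\frac{m_j}{d^2}\Big\},\qquad\text{and}\qquad \frac{N_j}{d^2}\le\Big(\frac{m_j}{d^2}\Big)^{2/3}\ \text{ if }d^2\ge m_j.\tag{2}$$

## 3 Solution algorithms

### 3.1 Constrained problem

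Let $U_j(y)$ be any maximizer of $\langle y,z\rangle$ over $K_j$. The algorithm of MPS is the following.

> **Algorithm 1 (block coordinate updates).** Start from $z_2^0,\dots,z_p^0$. In each sweep, for $j=1,\dots,p$, set $z_j\leftarrow U_j(Y[z_{-j}])$. Write $z^r$ for the state after sweep $r$.

Theorem 1 of MPS computes the update when its input lies outside the range of $D^T$, a condition that never holds if $D$ has full column rank. It also uses the entire solution path, whose length is not bounded there. Both restrictions can be avoided by a Lagrangian bisection, as used by Witten et al. (2009) for $D=I$.

**Proposition 1.** *Let $D$ be any matrix, $x$ any vector and $0<c<\infty$. Define*

$$z_\lambda=\arg\min_z\ \tfrac12\|x-z\|^2+\lambda\|Dz\|_1,\qquad v_\lambda=z_\lambda/\|z_\lambda\|,$$

*with $v_\lambda=0$ if $z_\lambda=0$. Consider maximizing $\langle x,v\rangle$ subject to $\|v\|\le1$ and $\|Dv\|_1\le c$. If $v_0$ is feasible, it is optimal. Otherwise $T$ bisection steps on $[0,\|x\|/c]$ give $\lambda_-<\lambda_+$ such that an explicit convex combination of $v_{\lambda_-}$ and $v_{\lambda_+}$ is feasible and has value within $2^{-T}\|x\|$ of the optimum.*

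### 3.2 Coarse and fine factors

To dispense with starting values, we change basis.

**Lemma 2.** *Let $D$ take differences of order $k+1$ on $\mathbb R^n$, and let $\beta=k+\frac12$. There is an orthonormal basis $\phi_1,\dots,\phi_n$, computable in polynomial time, such that for every $z$ and every integer $M\ge k+1$,*

$$\sum_{i>M}(i/M)^{1/4}|\langle z,\phi_i\rangle|\le B\,(n/M)^\beta\|Dz\|_1.$$

*Here $B\ge1$ depends only on $k$.*

We use one $B$ for all modes. From now on, coordinates of vectors and arrays refer to these bases, which leaves the law of $E$ unchanged. Let

$$M_j=\min\{n_j,(k_j+1)\lceil h_j^2\rceil\}\le Ch_j^2.$$

Call mode $j$ *coarse* if the first $M_j$ coordinates of $u_j$ have squared norm at least $1/2$, and *fine* otherwise. A coarse factor can be found by a spectral method in dimension $M_j$. We will show that a fine factor has a coordinate of squared size at least $\kappa/h_j$, which can be found by enumeration.

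For $X\ge1$, define a denoiser $F_j^X(y)$ according to the label of the mode.

- **Coarse:** keep the first $M_j$ coordinates of $y$ and set the others to zero.
- **Fine:** set the first $M_j$ coordinates to zero and replace each later $y_i$ by $S\big(y_i,\frac{\sqrt X}{8B}(i/M_j)^{1/4}\big)$.

In either case, normalize the result. If it is zero, return a fixed unit vector.

### 3.3 An algorithm without starting values

A *copy of weight $w$* is an observation from (1) with $d$ replaced by $\sqrt w\,d$. Independent copies with any weights $w_q$ of total at most one can be generated from $Y$. To do so, add a weight so that the total is one, and take an orthogonal matrix with first column $(\sqrt{w_q})_q$. Then apply it to the list consisting of $Y$ followed by independent standard Gaussian arrays.

Put $w=1/(7p)$ and prepare the following independent copies:

- $Y^{(1)},\dots,Y^{(p)}$ and $Y^a,Y^b,Y^c$, each of weight $w$;
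- $Y^{(i,r,1)}$ and $Y^{(i,r,2)}$, each of weight $w2^{-r}$, for $1\le i\le p$ and $0\le r\le\lceil\log_4H\rceil$.

Their total weight is at most $(5p+3)w\le1$.

A *guess* labels each mode coarse or fine, and gives each fine-labelled mode an index $i_j\le\min\{n_j,(4B)^4h_j^2M_j\}$. There are at most $CH^4\le C(\prod_jn_j)^2$ guesses.

> **Algorithm 2.** Run Steps 1–3 for every guess, using its labels.
>
> 1. **Seed.** For each fine mode, let $z_j$ be the $i_j$th basis vector. Designate as *pivot* a coarse mode with the largest $h_j$, or mode 1 if there is no coarse mode. For each other coarse mode $j$, take $Y^{(j)}$, contract the fine modes with their vectors, and restrict every coarse mode $l$ to its first $M_l$ coordinates. Unfold along mode $j$ and let $z_j$ be a leading left singular vector, padded with zeros.
> 2. **Amplify.** Take in turn each fine mode $i$ other than the initial pivot. Let $j$ be the current pivot. For $r=0,1,2,\dots$:
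>    - (a) Set $z_j\leftarrow F_j^{4^r}(Y^{(i,r,1)}[z_{-j}])$. If $4^r\ge h_j$, make $i$ the pivot and leave the loop over $r$.
>    - (b) Set $z_i\leftarrow F_i^{2^r}(Y^{(i,r,2)}[z_{-i}])$. If $8^r\ge h_i$, leave the loop over $r$.
> 3. **Complete.** For the pivot $j$, set $z_j\leftarrow U_j(Y^a[z_{-j}])$. Record $z$ as a candidate.
> 4. **Select** a candidate $z$ maximizing $|Y^b[z]|$.
> 5. **Refine.** Return $\hat u_j=U_j(Y^c[z_{-j}])$ for every $j$.

Each guess costs $O(\log(2H))$ contractions, fewer than $p$ singular value decompositions and one block update. The algorithm therefore runs in polynomial time. It does not use $d$.

## 4 Convergence analysis

### 4.1 Upper bounds

The following is our main result.

**Theorem 3.** *There are constants $C,\kappa>0$ such that, if*

$$d^2\ge C(H+m),\tag{3}$$

*then for every $t\ge1$ the output of Algorithm 2 satisfies*

$$\operatorname{dist}(\hat u_j,u_j)^2\le C\,\frac{N_j+t}{d^2}\quad\text{for all }j,\tag{4}$$

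*with probability at least $1-e^{-t}-C\exp(-\kappa d^2h_{\min}/H)$.*

The bound for a factor involves only its own mode, however rough the others are. For three fused lasso modes, (3) follows from $d\gtrsim\max_jR_j$. Up to its constant, the signal condition of MPS thus already makes their initialization assumption unnecessary. For piecewise linear penalties, $d\gtrsim\max_jR_j^{3/7}$ suffices. For two unpenalized modes and one smooth mode, it is enough that

$$d^2\gtrsim\sqrt{n_1n_2}\,R_3^{2/(4k_3+3)}+n_1+n_2+R_3^{1/(k_3+1)}.$$

With no penalties, (3) reduces to the usual condition for tensor SVD.

Given a warm start or unlimited computation, the term $H$ disappears.

**Theorem 4.** *Let $t\ge1$ and $d^2\ge C(m+t)$. In (a) and (b), start Algorithm 1 from vectors in the unit ball with $|\langle z_j^0,u_j\rangle|\ge1/2$ for $j\ge2$. Each of the following holds with probability at least $1-e^{-t}$.*

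*(a) If the start is independent of $E$, then for all $j$ and all sweeps $r\ge1$,*

$$\operatorname{dist}(z_j^r,u_j)^2\le C\frac{N_j+t}{d^2}+C\Big(\frac{N+t}{d^2}\Big)^2.\tag{5}$$

*(b) The bound (5) holds for all $r\ge2$, simultaneously for all such starts with $z_j^0\in K_j$. In particular, the start may depend on the data.*

*(c) Split $Y$ into copies $Y',Y''$ of weight $1/2$, and let $z$ maximize $Y'[z]$ over $\prod_jK_j$. Then $\hat u_j=U_j(Y''[z_{-j}])$ satisfies (4).*

Part (a) covers the starts allowed by MPS, after a normalization that does not change the iterates. Under their signal condition and for fixed $t$, the right side of (5) is at most $CR_j^{2/3}d^{-4/3}$. This improves their $R_j/d$ by a factor of at least order $(R_jd)^{1/3}$ in every mode.

### 4.2 Lower bounds

We use the following weak form of the hypergraphic planted clique conjecture (see Zhang and Xia, 2018; Luo and Zhang, 2022). For $p=2$ it is the ordinary planted clique conjecture.

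**Conjecture HPC.** Fix $\eta\in(0,1/2)$. Consider the random $p$-uniform hypergraph on $\nu$ vertices with edge probability $1/2$, and the same hypergraph with a clique planted on $\lfloor\nu^{1/2-\eta}\rfloor$ random vertices. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.

**Theorem 5.**

*(a) Suppose $c_jn_j^{\beta_j}\ge1$. For every estimator $\hat u_j$ there are feasible factors such that*

$$P\big(\operatorname{dist}(\hat u_j,u_j)^2\ge\kappa\min\{1,N_j/d^2\}\big)\ge\kappa.$$

*(b) There is a prior on feasible factors with the following property. Let $\mathbb E_1$ refer to (1) under this prior, and let $\mathbb E_0$ and $\operatorname{Var}_0$ refer to pure noise. If $L\ge1$, $0<\eta\le1$ and $d^2\le\kappa\eta H/L^{p-1}$, then every polynomial $f$ of degree at most $L$ satisfies*

$$(\mathbb E_1f(Y)-\mathbb E_0f(Y))^2\le\eta\operatorname{Var}_0f(Y).$$

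*(c) Assume HPC. Fix $k\ge0$, $\alpha\ge4/(4k+3)$ and $\eta\in(0,1)$. Let all modes have order $k$, roughness $R\to\infty$ and length $\lceil R^\alpha\rceil$, so that $H=R^{2p/(4k+3)}$. No polynomial-time estimator achieves $\max_j\operatorname{dist}(\hat u_j,u_j)\le1/2$ with probability tending to one, uniformly over feasible factors and $d^2\ge H^{1-\eta}$.*

Part (a) shows that the rate $N_j/d^2$ is minimax. Together with (2) and Theorem 4(c), it shows that all factors can be estimated consistently exactly when $d^2/m\to\infty$, provided each $c_jn_j^{\beta_j}\ge1$.

Part (b) matches the product $H$ for arbitrary unequal modes, up to polylogarithmic factors when $L$ is polylogarithmic. It concerns detection by polynomials, whereas part (c) concerns estimation by all polynomial-time algorithms.

## 5 Discussion

With equal modes, estimation becomes possible at $d^2\asymp R^{1/(k+1)}$, and Algorithm 2 succeeds at $d^2\asymp R^{2p/(4k+3)}$. Theorem 4 shows that the gap between the two is entirely due to finding a starting point.

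The hardest factors for an efficient method consist of about $h_j$ bumps placed among $h_j^2$ positions. For these, enumeration and spectral methods are equally effective. They differ from the hardest factors for an unrestricted estimator, which oscillate over the whole domain.

The computational lower bounds are necessarily qualified: one is restricted to polynomials, and the other rests on a conjecture. Neither identifies the threshold to within a constant. As in MPS's convergence theorem, we assume rank one, Gaussian noise and valid bounds $c_j$. We do not treat several factors or data-driven tuning.

## A Proof of technical results

We use three standard Gaussian facts.

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- **Sudakov–Fernique.** Of two centered Gaussian processes, the one whose increments have smaller variances has the smaller expected supremum.
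- **Extreme singular values** (Davidson and Szarek, 2001). If $G$ is an $M\times M'$ standard Gaussian matrix and $\nu=\sqrt M+s$, then $\|GG^T-M'I\|\le2\nu\sqrt{M'}+\nu^2$ with probability at least $1-2e^{-s^2/2}$.

Throughout, $g$ is a standard Gaussian vector. We drop the mode index when only one mode is involved.

### A.1 Proof of Proposition 1

Optimality of $z_\lambda$ gives $x-z_\lambda=D^T\gamma$, with $\|\gamma\|_\infty\le\lambda$ and $\langle\gamma,Dz_\lambda\rangle=\lambda\|Dz_\lambda\|_1$. Hence, for $\|v\|\le1$,

$$\langle x,v\rangle-\lambda\|Dv\|_1\le\langle z_\lambda,v\rangle\le\|z_\lambda\|,$$

with equality throughout at $v_\lambda$. Write $P_\lambda=\|Dv_\lambda\|_1$. The optimal value $V$ therefore satisfies

$$V\le\langle x,v_\lambda\rangle-\lambda(P_\lambda-c)\qquad\text{for every }\lambda\ge0.$$

This settles the case in which $v_0$ is feasible.

Also $\lambda P_\lambda\le\|x\|$, so $P_\lambda\le c$ at $\lambda=\|x\|/c$. Bisection thus maintains $P_{\lambda_-}>c\ge P_{\lambda_+}$. Choose $a\in[0,1]$ with $aP_{\lambda_-}+(1-a)P_{\lambda_+}=c$. Then $v=av_{\lambda_-}+(1-a)v_{\lambda_+}$ is feasible. Averaging the two bounds on $V$ gives

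$$V-\langle x,v\rangle\le(\lambda_+-\lambda_-)(1-a)(c-P_{\lambda_+})\le2^{-T}\|x\|.\qquad\square$$

### A.2 Proof of Lemma 2

Start from the interval $\{1,\dots,n\}$ and repeatedly split every nonsingleton interval as evenly as possible. Let $V_\ell$ be the space of vectors that are polynomials of degree at most $k$ on each interval of generation $\ell$. These spaces increase to $\mathbb R^n$, and $\dim V_\ell\le(k+1)2^\ell$.

The orthogonal complement of $V_\ell$ in $V_{\ell+1}$ is an orthogonal sum of spaces $W_I$, one for each interval $I$ of generation $\ell$. Each $W_I$ is supported on $I$, has dimension at most $k+1$, and is orthogonal to polynomials of degree at most $k$ on $I$. If $W_I\ne\{0\}$, then $k+2\le|I|\le2n2^{-\ell}$. List an orthonormal basis of $V_0$, followed by orthonormal bases of the $W_I$ in order of generation.

For such an $I$, let $\Delta_I$ be the sum of $|(Dz)_i|$ over the rows of $D$ supported in $I$. Subtract from $z|_I$ the polynomial interpolating its first $k+1$ entries. The differences of the remainder of orders $0,\dots,k$ vanish at the left endpoint. Its $k$th differences are therefore bounded by $\Delta_I$, and summing $k$ more times bounds its entries by $|I|^k\Delta_I$.

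Thus the coefficients of $z$ in $W_I$ have $\ell_1$ norm at most $\sqrt{k+1}\,|I|^\beta\Delta_I$. Generation $\ell$ contributes at most $\sqrt{k+1}\,(2n2^{-\ell})^\beta\|Dz\|_1$ in total.

If $(k+1)2^\ell\le M<(k+1)2^{\ell+1}$, every index $i>M$ belongs to generation $\ell$ or later. Summing a geometric series gives

$$\sum_{i>M}|\langle z,\phi_i\rangle|\le C(n/M)^\beta\|Dz\|_1.$$

Apply this with $2^lM$ in place of $M$ to the block $2^lM<i\le2^{l+1}M$. Since $\beta\ge1/2$, we have $\sum_{l\ge0}2^{(l+1)/4-l\beta}<8$, and the lemma follows. $\square$

### A.3 One block update

For $\tau>0$ we have $\mathbb E S(g_1,\tau)^2=2\int_0^\infty x^2\varphi(x+\tau)\,dx\le e^{-\tau^2/2}$, where $\varphi$ is the normal density. Consequently

$$\sum_{i>M}\mathbb E\,S\big(g_i,\tau(i/M)^{1/4}\big)^2\le M\int_0^\infty e^{-\tau^2\sqrt x/2}\,dx=\frac{8M}{\tau^4}.\tag{6}$$

Define $\varepsilon_j=\sqrt{N_j}/d$ and $T_j=\{z:\|z\|\le1,\ \|D_jz\|_1\le c_j/\varepsilon_j\}$.

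**Lemma 6.** *Let $y=au_j+e$ with $a\ne0$.*

*(i) $\mathbb E\sup_{z\in T_j}\langle g,z\rangle\le C\sqrt{N_j}$.*

*(ii) With $\xi=\sup_{z\in T_j}\langle e,z\rangle$, we have $\operatorname{dist}(U_j(y),u_j)\le\max\{2\varepsilon_j,\,2\xi/|a|\}$.*

*(iii) If $e\sim N(0,\sigma^2I)$ with $\sigma\le1$, and $|a|\ge\rho d$ with $0<\rho\le1$, then with probability at least $1-e^{-s^2/2}$,*

$$\operatorname{dist}(U_j(y),u_j)\le C(\sqrt{N_j}+s)/(\rho d).$$

*Proof.* (i) Let $M=(k+1)\lceil N_j\rceil$. If $M\ge n$, use $\mathbb E\|g\|\le\sqrt n$. Otherwise $Rd=N_j^{\beta+1}$, and Lemma 2 gives, for $z\in T_j$,

$$\sum_{i>M}(i/M)^{1/4}|z_i|\le BRd\,N_j^{-\beta-1/2}=B\sqrt{N_j}.$$

For $i>M$, write $g_i$ as $S(g_i,(i/M)^{1/4})$ plus a remainder of size at most $(i/M)^{1/4}$. By Cauchy–Schwarz and (6), the expected supremum is at most $\sqrt M+\sqrt{8M}+B\sqrt{N_j}$.

(ii) Changing the sign of $u_j$ if necessary, assume $a>0$. Put $\Delta=U_j(y)-u_j$. Optimality gives $\langle y,\Delta\rangle\ge0$, and $\|U_j(y)\|\le1$ gives $\|\Delta\|^2\le-2\langle u_j,\Delta\rangle$. Hence $a\|\Delta\|^2/2\le\langle e,\Delta\rangle$. If $\|\Delta\|\ge2\varepsilon_j$, then $\Delta/\|\Delta\|\in T_j$, because $\|D_j\Delta\|_1\le2c_j$. In that case $\|\Delta\|\le2\xi/a$.

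(iii) Combine (i), (ii) and concentration. $\square$

### A.4 Proof of Theorem 3

We first show that a fine factor has large coordinates. Write $\omega_i=(i/M_j)^{1/4}$.

**Lemma 7.** *If a mode is fine, the set $\mathcal G=\{i>M:|u_i|\ge\omega_i/(4B\sqrt h)\}$ satisfies $\sum_{i\in\mathcal G}u_i^2\ge1/4$. In particular, some index $i\le(4B)^4h^2M$ has $hu_i^2\ge1/(16B^2)$.*

*Proof.* A fine mode has $h^2\le M<n$, so $R=h^{2\beta+1/2}$. Lemma 2 gives $\sum_{i>M}\omega_i|u_i|\le BRM^{-\beta}\le B\sqrt h$. Therefore

$$\sum_{i>M,\ i\notin\mathcal G}u_i^2\le\frac{1}{4B\sqrt h}\sum_{i>M}\omega_i|u_i|\le\frac14.$$

Since $\sum_{i>M}u_i^2>1/2$, the first claim follows. Every $i\in\mathcal G$ has $1\le\omega_i\le4B\sqrt h$, which gives the second. $\square$

The next lemma describes denoising when the signal may be too weak for consistent estimation.

**Lemma 8.** *There is a constant $0<b\le1/(16B^2)$ with the following property. Let $y=au+g$, where $a^2\ge Xh$ and $X\ge1$, and let $F^X$ use the true label of the mode. With probability at least $1-2e^{-a^2/512}$,*

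$$h\langle F^X(y),u\rangle^2\ge b\min\{h,X^q\},$$

*where $q=1$ for a coarse mode and $q=3$ for a fine mode.*

*Proof.* Assume $a>0$, and let $f$ be the denoiser before normalization. It is 1-Lipschitz.

We claim that $\mathbb E\langle f(y),u\rangle\ge a/8$. In the coarse case the mean is at least $a/2$. In the fine case put $\tau=\sqrt X/(8B)$. Each term $u_i\,\mathbb E S(au_i+g_i,\tau\omega_i)$ is nonnegative, since $S$ is odd and nondecreasing in its first argument. For $i\in\mathcal G$ we have $a|u_i|\ge2\tau\omega_i$, so the term is at least

$$|u_i|(a|u_i|-\tau\omega_i)\ge au_i^2/2.$$

Lemma 7 now gives the claim.

Next let $V=\mathbb E\|f(g)\|^2$. In the coarse case $V=M\le Ch^2$. In the fine case (6) gives $V\le Ch^2/X^2$. Thus $V\le Ch^2/X^{q-1}$ in both cases.

By concentration, with the stated probability,

$$\langle f(y),u\rangle\ge a/16,\qquad\|f(y)\|\le a+\|f(g)\|\le2a+\sqrt V.$$

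It follows that $\langle F^X(y),u\rangle^2\ge\kappa\min\{1,a^2/V\}\ge\kappa\min\{1,X^q/h\}$. $\square$

Define the *score* of mode $l$ as $x_l=h_l\langle z_l,u_l\rangle^2$. Call the mode *settled* if $\langle z_l,u_l\rangle^2\ge b$. A settled mode has score at least $b$.

Put $\lambda=d^2/H$, which by (3) exceeds any prescribed constant. In Steps 1–3 we follow the guess that has the true labels and the indices supplied by Lemma 7. Each update uses a copy independent of the current vectors.

**Step 1.** Every fine mode has score at least $b$. We show that every coarse mode $j$ other than the pivot becomes settled.

Let $I$ be the set of coarse modes and $H_I=\prod_{l\in I}h_l$. The unfolded matrix is $Z=\sigma vv'^T+G$. Here $v$ is the normalized truncation of $u_j$, the vector $v'$ has unit norm, and $G$ is standard Gaussian of size $M_j\times M'$. We have

$$\sigma^2\ge wb^p\lambda H_I,\qquad M_j\le Ch_j^2,\qquad M'\le CH_I^2/h_j^2,\qquad h_j^2\le H_I.$$

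The last inequality holds because the pivot is another coarse mode whose $h$ is at least $h_j$.

Let $\Gamma=ZZ^T-M'I-\sigma^2vv^T$ and $\nu=\sqrt{M_j}+s$. With probability at least $1-3e^{-s^2/2}$, we have $\|Gv'\|\le\nu$ and

$$\|\Gamma\|\le2\sigma\nu+2\nu\sqrt{M'}+\nu^2.$$

Take $s^2=\eta\lambda h_{\min}$ for a small constant $\eta$, and require $\eta\lambda\ge1$. Then $\nu\le Ch_j\sqrt{\eta\lambda}$. Both $\nu^2$ and $\nu\sqrt{M'}$ are therefore at most $C\eta\lambda H_I\le C\eta\sigma^2$. For small enough $\eta$ this gives $\|\Gamma\|\le\sigma^2/4$.

Comparing the Rayleigh quotients of $z_j$ and $v$ yields $\sigma^2\langle z_j,v\rangle^2\ge\sigma^2-2\|\Gamma\|$. Since the mode is coarse, $\langle z_j,u_j\rangle^2\ge1/4\ge b$. This step fails with probability at most $Ce^{-\kappa\lambda h_{\min}}$.

**Step 2.** We maintain the following invariant between loops. Every mode other than the pivot has score at least $b$, and each such mode is settled unless it is a fine mode still waiting to be processed. The current vector of the pivot is irrelevant, because it is overwritten first.

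Conditionally on the past, an update of mode $l$ in round $r$ has input $au_l+g$, where

$$a^2=w2^{-r}\lambda\,h_l\prod_{l'\ne l}x_{l'}.\tag{7}$$

Put $\Lambda=wb^{p-1}\lambda/8$, and require $\Lambda\ge1$. Consider the loop for fine mode $i$ and pivot $j$. We show by induction that $x_i\ge b8^{r-1}$ at the start of round $r$. For $r=0$ this follows from the invariant.

- In update (a), equation (7) gives $a^2\ge\Lambda4^rh_j$. By Lemma 8, $x_j\ge b\min\{h_j,4^r\}$. If the loop ends here, $j$ is settled and $i$ becomes the pivot. Otherwise $x_j\ge b4^r$.
- In update (b), equation (7) then gives $a^2\ge\Lambda2^rh_i$. Since $i$ is fine, Lemma 8 gives $x_i\ge b\min\{h_i,8^r\}$. If the loop ends here, $i$ is settled. Otherwise $x_i\ge b8^r$, which completes the induction.

Thus the cubic gain in the fine mode more than compensates for the decreasing weights. Either exit preserves the invariant, so after Step 2 all modes except the pivot are settled. The failure probability is at most

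$$4p\sum_{r\ge0}\exp(-\Lambda2^rh_{\min}/512)\le Ce^{-\kappa\lambda h_{\min}}.$$

**Step 3.** The update of the pivot has $a^2\ge wb^{p-1}d^2$. By (2) and (3), $N_j/d^2$ is smaller than any prescribed constant. Apply Lemma 6(iii) with $s$ a small constant multiple of $d$. It gives $\operatorname{dist}(z_j,u_j)\le1/2$, except with probability $e^{-\kappa d^2}$. This candidate therefore satisfies

$$\prod_l|\langle z_l,u_l\rangle|\ge b^{p/2}.$$

**Step 4.** There are at most $CH^4$ candidates. They consist of vectors in the unit ball and are independent of $Y^b$. The noise in every $Y^b[z]$ is at most $\sqrt w\,d\,b^{p/2}/4$ in absolute value, except with probability

$$CH^4\exp(-wb^pd^2/32)\le Ce^{-\kappa d^2},$$

where we used (3). On this event the selected candidate satisfies $\prod_l|\langle z_l,u_l\rangle|\ge b^{p/2}/2$.

**Step 5.** Each final update has $|a|\ge\kappa d$ and noise independent of the selected candidate. Lemma 6(iii) with $s^2=2(t+\log p)$, and a union bound over modes, give (4). Since $d^2\ge\lambda h_{\min}$, the failure probabilities sum to at most $e^{-t}+Ce^{-\kappa\lambda h_{\min}}$. $\square$

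### A.5 Proof of Theorem 4

By (2), we may assume that $(N+t)/d^2$ is smaller than any prescribed constant. In particular $\varepsilon_j\le1$, so $K_j\subset T_j$.

For (a), condition on the start and put $T_j^+=T_j\cup\{\pm z_j^0\}$ for $j\ge2$. In all other cases put $T_j^+=T_j$. Adding these two points increases the expected supremum in Lemma 6(i) by at most one.

For vectors in the unit ball,

$$\|z_1\circ\cdots\circ z_p-z_1'\circ\cdots\circ z_p'\|_F^2\le p\sum_j\|z_j-z_j'\|^2.$$

By Sudakov–Fernique, Lemma 6(i) and concentration, with probability at least $1-e^{-t}/2$,

$$\Xi:=\sup_{z\in\prod_jT_j^+}|E[z]|\le C\sqrt{N+t}.\tag{8}$$

Also with probability at least $1-e^{-t}/2$, for every $j$,

$$\sup_{z\in T_j}\langle E[v_{-j}],z\rangle\le C\sqrt{N_j+t}.\tag{9}$$

Here (9) is required for $v=(u_1,\dots,u_p)$ and, in case (a), also for $v=(u_1,\dots,u_j,z_{j+1}^0,\dots,z_p^0)$. We work on these events.

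Choose $\varepsilon=C_1\sqrt{N+t}/d$ with $C_1$ large enough that $\varepsilon\ge2^p\Xi/d$ and $\varepsilon\ge2\max_j\varepsilon_j$. The signal condition ensures $\varepsilon\le1/2$.

Suppose that, before an update of mode $j$, the other vectors lie in their sets $T_l^+$ and satisfy $|\langle z_l,u_l\rangle|\ge1/2$. The input is then $au_j+E[z_{-j}]$ with $|a|\ge2^{1-p}d$. Lemma 6(ii) and (8) give $\operatorname{dist}(z_j,u_j)\le\varepsilon$ after the update. The supposition is thus preserved, and by induction every updated vector is within $\varepsilon$ of its target, up to sign.

To refine this, write each previously updated vector as $z_l=\pm u_l+\Delta_l$, where $\Delta_l/\varepsilon\in T_l$. Replace these vectors by $\pm u_l$ one at a time. This expresses $E[z_{-j}]$ as $\pm E[v_{-j}]$ plus at most $p-1$ terms, each containing one $\Delta_l$ and otherwise only vectors from the sets $T^+$. The tuple $v$ is covered by (9) for $r\ge1$ in (a), and for $r\ge2$ in (b). Hence

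$$\sup_{z'\in T_j}\langle E[z_{-j}],z'\rangle\le C\sqrt{N_j+t}+(p-1)\varepsilon\,\Xi.$$

Lemma 6(ii) now gives (5).

For (c), apply (8) to the noise of $Y'$. Comparing the maximizer with the true factors gives

$$\prod_j\langle z_j,u_j\rangle\ge1-2\sqrt2\,\Xi/d\ge1/2.$$

Lemma 6(iii), applied to the independent copy $Y''$, gives (4). $\square$

### A.6 Proof of Theorem 5

In this subsection we return to the original coordinates.

**Lemma 9.** *For $1\le M\le n$ there are unit vectors $\psi_1,\dots,\psi_M$ with disjoint supports and equal sums such that $n^\beta\|D\psi_i\|_1\le AM^\beta$. Here $A\ge1$ depends only on $k$.*

*Proof.* Let $\ell=\lfloor n/M\rfloor\ge n/(2M)$ and $f(x)=(x(1-x))_+^{k+2}$. The sequence $f(i/(\ell+1))$, $i\in\mathbb Z$, is supported on $\{1,\dots,\ell\}$ and has norm at least $\kappa\sqrt\ell$. At most $\ell+k+1$ of its differences of order $k+1$ are nonzero. Each is at most $C\ell^{-k-1}$ in absolute value, because $f\in C^{k+1}(\mathbb R)$. Normalize the sequence and take $M$ disjoint translates. $\square$

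We use one $A$ for all modes.

**Part (a).** Fix the other factors to be constant unit vectors. Let $M=\max\{1,\lfloor N_j/2\rfloor\}$, so that $2M\le n$ and $N_j/4\le M\le N_j$.

Take $2M$ vectors from Lemma 9 and put $\chi_i=(\psi_{2i-1}-\psi_{2i})/\sqrt2$. These are orthonormal and orthogonal to the constant vector $\mathbf 1$. For a small constant $\eta\le1/2$, let $\delta^2=\eta\min\{1,M/d^2\}$ and define the unit vectors

$$u_\sigma=\sqrt{1-\delta^2}\,\frac{\mathbf 1}{\sqrt n}+\frac{\delta}{\sqrt M}\sum_{i=1}^M\sigma_i\chi_i,\qquad\sigma\in\{\pm1\}^M.$$

They are feasible for small $\eta$, since

$$n^\beta\|Du_\sigma\|_1\le C\delta M^{k+1}\le C\sqrt\eta\,M^{k+3/2}/d\le C\sqrt\eta\,R.$$

The statistics $\langle Y[u_{-j}],\chi_i\rangle$ are sufficient for $\sigma$. They are independent normals with unit variance and means $d\delta M^{-1/2}\sigma_i$, of size at most one. Under the uniform prior, any estimator therefore misclassifies each $\sigma_i$ with probability at least $P(g_1>1)>1/7$. The fraction of misclassified signs is then at least $1/14$ with probability at least $1/14$.

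Since $\langle u_\sigma,u_{\sigma'}\rangle\ge0$, the quantity $\operatorname{dist}(u_\sigma,u_{\sigma'})^2$ is $4\delta^2$ times the fraction of differing signs. Rounding an estimator to the nearest $u_\sigma$ at most doubles its distance to the truth. Part (a) follows.

**Part (b).** Draw the modes independently. Put $s_j=\lfloor h_j/(2A)\rfloor$.

If $s_j\ge1$, take $s_j^2\le n_j$ vectors from Lemma 9 and divide them into $s_j$ equal groups. Choose one vector uniformly from each group and give it an independent random sign. Let $u_j$ be the sum divided by $\sqrt{s_j}$. It is feasible, since

$$n_j^{\beta_j}\|D_ju_j\|_1\le As_j^{2k_j+3/2}\le R_j=c_jn_j^{\beta_j}.$$

If $s_j=0$, take a constant unit vector with a random sign and reset $s_j=1$. In both cases $s_j\ge h_j/(4A)$.

For two independent draws, $s_j|\langle u_j,u_j'\rangle|$ is stochastically bounded by a $\operatorname{Bin}(s_j,1/s_j)$ variable. Every factorial moment of this variable is at most one. Its $q$th moment is therefore at most the number of partitions of a $q$-element set, which is at most $q^q$.

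For a random signal $\Theta$ in standard Gaussian noise, with $\Theta'$ an independent draw, Kunisky, Wein and Bandeira (2019, Theorem 2.6) give

$$\sup_{1\le\deg f\le L}\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}=\sum_{q=1}^L\frac{\mathbb E\langle\Theta,\Theta'\rangle^q}{q!}.$$

Using $q!\ge(q/e)^q$, the right side is at most

$$\sum_{q=1}^L\Big(\frac{e\,d^2L^{p-1}}{\prod_js_j}\Big)^q.$$

For small enough $\kappa$, the ratio in parentheses is at most $\eta/2$, so the sum is at most $\eta$.

**Part (c).** Suppose such an estimator exists. Take an HPC instance on $\nu$ vertices with clique size $\lfloor\nu^{1/2-\eta/4}\rfloor$. Set

$$M=\lfloor\nu/p\rfloor,\qquad R=AM^{k+3/4},\qquad n=\lceil R^\alpha\rceil\ge M.$$

Then $H\asymp M^{p/2}$ and $n$ is polynomial in $M$. Fix $p$ disjoint groups of $M$ vertices, and form the binary array of hyperedges having one vertex in each group. Under the planted law, with probability tending to one, the clique meets the groups in sets $S_j$ with $M^{1/2-\eta/3}\le|S_j|\le M^{1/2}$.

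Let $\mu=1/\log M$. Replace each entry 1 by a draw from $N(\mu,1)$, and each entry 0 by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$. The second draw can be made by rejection from $\varphi$, with acceptance probability at least $1/2$. We stop after $M$ attempts.

The function $2\varphi(x)-\varphi(x-\mu)$ integrates to one and is negative only for $x>(\log2)\log M$. Its negative part therefore has superpolynomially small mass, so a fair bit is mapped to within superpolynomially small total variation distance of $N(0,1)$. Up to total variation $o(1)$, the resulting array is pure noise under the null. Under the planted law, conditionally on the sets $S_j$, it is $\mu\,\mathbf 1_{S_1}\circ\cdots\circ\mathbf 1_{S_p}$ plus noise.

Embed this array isometrically by sending the $i$th coordinate vector of each mode to $\psi_i$. Fill the orthogonal complement of the image with independent standard Gaussian noise. Under the planted law we obtain (1), with

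$$u_j=|S_j|^{-1/2}\sum_{i\in S_j}\psi_i,\qquad d^2=\mu^2\prod_j|S_j|\ge2H^{1-\eta}$$

for large $M$. The factors are feasible, because $n^\beta\|Du_j\|_1\le A|S_j|^{1/2}M^\beta\le R$.

Split the array into copies $Y',Y''$ of weight $1/2$. Run the estimator on $Y'$ and project its outputs onto the unit ball, which does not increase their errors. Declare a clique if $|Y''[\hat u]|>\log M$.

Under the null, $Y''[\hat u]$ is conditionally a centered Gaussian variable with variance at most one. Under the planted law, with probability tending to one, its conditional mean is at least $2^{-p}d/\sqrt2$ in absolute value, and this grows as a power of $M$. Both error probabilities tend to zero, contradicting HPC. $\square$
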